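# EXPLICIT SOLUTIONS IN LINEAR FRACTIONAL PROGRAMMING: A DICHOTOMY FOR SPARSITY PATTERNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear fractional programs with bounded variables, interval constraints and a positive denominator are classified by the pattern of nonzero entries of their matrix, the coefficients being arbitrary. A class of patterns closed under deletion and under contraction of vertices of degree two falls into one of two cases. If the chains of cycles in its patterns have bounded length, the optimal value is given by a formula of quasi-polynomial size in arithmetic operations and comparisons. Otherwise some patterns with $n$ rows and columns in all require $2^{\Omega(n)}$ candidate solutions and formulas of size $2^{\Omega(\sqrt n)}$. The first case contains an infinite hierarchy: for each fixed bridge-depth $k\ge1$, the worst-case number of candidates is $\exp\Theta(\log^{k+1}n)$. The upper bounds are obtained from a sign rule for monotone equations on trees.

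## I. Introduction:

Ratios of linear functions often have to be optimized over constraints with a special structure, as in inventory, replacement and multistage planning models. The reduction of Charnes and Cooper [5] turns any such problem into linear programming. In [6], following Ben-Israel and Charnes [1], they obtained more when the constraints are intervals with a matrix of full row rank. The optimum is then the best of a short list of ratios which can be written down from the data. They closed by pointing to other specially structured problems.

The present paper asks which structures admit an explicit solution, and answers the question, up to quasi-polynomial size, when "structure" means the pattern of zeros in the matrix. We consider

$$\text{maximize } R(x)=\frac{c^Tx+c_0}{d^Tx+d_0}\quad\text{subject to}\quad a\le Ax\le b,\quad l\le x\le u. \tag{1.1}$$

All bounds are finite, the constraint set $P$ is nonempty, and the denominator is positive on $P$. An interval program with bounded constraint set takes this form when a maximal independent set of its rows is used as the variables. The case of [6] is the one in which no rows remain.

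A *pattern* is a bipartite graph $H$ whose vertices are the rows and columns. We write $n$ for the number of vertices. A program *conforms* to $H$ if $A_{ij}=0$ whenever $ij$ is not an edge. No restriction is placed on $c$ and $d$.

We use two measures of the size of an explicit solution. Let

$$\Phi(\lambda)=\max_{x\in P}\,(c-\lambda d)^Tx, \tag{1.2}$$

and let $\sigma(H)$ be the largest number of linear pieces of $\Phi$ among conforming programs. The optimal value of (1.1) is the root $\lambda$ of

$$c_0=\lambda d_0-\Phi(\lambda), \tag{1.3}$$

and the optimal points are the maximizers in (1.2) at that root. Every $\lambda$ is the root for suitable $c_0,d_0$. Hence $\sigma(H)$ is the worst-case length of the shortest list of *candidates* containing an optimum for all admissible $c_0,d_0$.

The second measure, $\tau(H)$, is the least number of nodes in a formula giving the optimal value of every conforming program. A formula is an expression tree. Its leaves are data or real constants, and its operations are $+,-,\times,\div,\max,\min$ and "if $f\ge0$ then $g$ else $g'$". Division by zero returns zero.

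Three notions concerning graphs will be needed.

* A *necklace of length $h$* is a path together with $h$ vertex-disjoint cycles, each meeting the path exactly in a subpath with at least one edge. The greatest length of a necklace in $H$ is $h(H)$.
* A *tree of bridges* is a subtree, possibly a single vertex, none of whose edges lies on a cycle of the graph. The *bridge-depth* $\mathrm{bd}$ of Bougeret, Jansen and Sau [3] is $0$ for the empty graph, and the maximum over the components for a disconnected graph. For connected $H$ it is $1+\min_T\mathrm{bd}(H-T)$, taken over trees of bridges $T$. Nonempty forests have bridge-depth $1$.
* A *reduction* deletes an edge or a vertex, or contracts a vertex of degree two (deletes it and identifies its two neighbors). Contraction corresponds to substituting out a doubleton equation or a linking variable. A class of patterns is *closed* if it is preserved by reductions.

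**Theorem 1.** *Let $H$ have $n\ge2$ vertices.*

*(a) $\sigma(H)\ge2^{h(H)}$ and $\log\tau(H)\ge\gamma\sqrt{h(H)}$, where $\gamma>0$ is an absolute constant.*

*(b) If $\mathrm{bd}(H)\le k$, then $\log\sigma(H)\le C_k\log^{k+1}n$ and $\log\tau(H)\le C_k\log^{k+2}n$, where $C_k$ depends only on $k$.*

**Theorem 2.** *Let $\mathcal C$ be a closed class.*

*(i) If $h$ is bounded on $\mathcal C$, then $\sigma$ and $\tau$ are at most $\exp(\log^{O(1)}n)$ on $\mathcal C$.*

*(ii) Otherwise, for every $n\ge5$, some member of $\mathcal C$ with at most $n$ vertices has $\sigma\ge2^{\lfloor n/5\rfloor}$ and $\tau\ge2^{\Omega(\sqrt n)}$.*

**Theorem 3.** *For each fixed $k\ge1$, the maximum of $\sigma$ over patterns with at most $n$ vertices and bridge-depth at most $k$ is $\exp\Theta(\log^{k+1}n)$. The maximum of $\tau$ is at least $\exp\Omega(\log^{(k+1)/2}n)$.*

The closest earlier work is that of Gärtner, Helbling, Ota and Takahashi [9], who ask how sparsity affects the number of pieces of (1.2). Murty [15] had shown that this number can be exponential. They show that it is linear with one variable per inequality, and can be exponential with two, using the Klee–Minty cube. The cube in Section II is a version of theirs.

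On the positive side, polynomial bounds are known for a box cut by a fixed number of halfspaces (see [16]). Programs of bounded primal or dual treedepth can be solved in polylogarithmic parallel time on few processors [7], [8]. All of these patterns have bounded bridge-depth, which is a far weaker requirement. Growth of order $n^{\Theta(\log n)}$ is familiar from parametric shortest paths [4], [10]. Counting parameter classes round by round goes back to Megiddo [12] and Mulmuley [14], and the passage from breakpoints to computational lower bounds is Mulmuley's. The graph theory is taken from [3], where it serves an unrelated purpose.

We first dispose of patterns with long necklaces in Section II. Section III bounds $\sigma$ for the remaining patterns, and Section IV shows that the bound is attained. All statements about $\tau$ are deferred to Section V. Examples and a summary table follow.

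## II. Long Necklaces:

**Lemma 1.** *Reductions do not increase $\sigma$.*

*Proof.* For deletions, use zero coefficients. Suppose two columns have been identified by contracting a row. We recover any program on the smaller pattern by making that row an equation between the two variables and distributing the entries between them.

Suppose instead that two rows have been identified by contracting a column $j$. Write the merged row as $a_i\le\alpha(x)+\beta(x)\le b_i$, where $\alpha$ and $\beta$ involve only neighbors of the first and second row, respectively. Replace it by $\alpha(x)-x_j=0$ and $a_i\le x_j+\beta(x)\le b_i$, with redundant bounds on $x_j$. In both cases $\Phi$ is unchanged. ∎

Let $H$ contain a necklace of length $h\ge1$. The path has an *entry* and an *exit* on each cycle. Delete everything outside the necklace, before the first entry, or after the last exit.

The two arcs from entry to exit have lengths of the same parity. By contraction we make these lengths $(2,2)$ or $(1,3)$, and we shorten each connecting path to one or two edges. The resulting *reduced necklace* has at most $5h$ vertices.

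Each cycle has an input variable $x$. This is its entry, if the entry is a column, and the preceding column otherwise. Its output variable $x'$ is defined in the same way at the exit. For a given constant $\rho$ we impose the following constraints, in which $p,q$ are the other columns of the cycle.

| Entry, exit | Rows | Bounds |
|---|---|---|
| column, column | $x'-x\le\rho,\quad x'+x\ge-\rho$ | |
| row, row | $p+q=x+\rho,\quad x'=p-q$ | $p,q\ge0$ |
| column, row | $p+2x\ge-2\rho,\quad x'=x+\rho+p$ | $p\le0$ |
| row, column | $x'+p=x+\rho,\quad p+2x'\ge0$ | $p\ge0$ |

Bounds not shown are taken large enough to be redundant. In every case the constraints conform to the pattern, and their projection is $|x'|\le x+\rho$.

The output of one cycle is either the input of the next, or is equated to it by the connecting row. The first input is fixed at zero. If the last exit is a row, we leave it unconstrained and use its expression for $x'$ directly in the objective. With $\rho=2^{i-1}$ on the $i$th cycle, the projection of $P$ is

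$$x_0=0,\qquad |x_i|\le2^{i-1}+x_{i-1},\quad i=1,\dots,h. \tag{2.1}$$

The right-hand sides are always at least $1$. Now maximize $\lambda x_h-\sum_{i=1}^{h-1}2^ix_i$. Eliminating $x_h,x_{h-1},\dots$ in turn leaves the coefficient $g_i$ on $x_i$, where

$$g_h=\lambda,\qquad g_i=|g_{i+1}|-2^i. \tag{2.2}$$

When no $g_i$ vanishes, the unique optimum is $x_i=\operatorname{sgn}(g_i)(2^{i-1}+x_{i-1})$.

Every sign sequence occurs: choose $g_1=\pm1$ and $g_{i+1}=\pm(g_i+2^i)$. The resulting values of $x_h$ are the $2^h$ odd integers between $-2^h$ and $2^h$, and each is a slope of $\Phi$. Thus the reduced necklace has $\sigma\ge2^h$, and so does $H$ by Lemma 1.

A closed class in which $h$ is unbounded contains a reduced necklace of every length. This proves the assertions about $\sigma$ in Theorems 1(a) and 2(ii).

## III. Bounded Bridge-Depth:

We use these facts from [3, Proposition 3.2 and Section 4].

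* **(B1)** Bridge-depth does not increase under taking minors, and it is at least the treewidth.
* **(B2)** For every $t$ there is a $k$ with the following property. A graph of bridge-depth greater than $k$ contains disjoint connected vertex sets $V_1,\dots,V_t$ with at least two edges between each consecutive pair.

Take $t=2h$ in (B2). Form a tree from spanning trees of the $V_i$ and one edge between each consecutive pair. A second edge between $V_{2i-1}$ and $V_{2i}$ closes a cycle inside their union. These cycles, with a path in the tree from $V_1$ to $V_{2h}$, form a necklace of length $h$. Hence $\mathrm{bd}(H)$ is bounded by a function of $h(H)$, and Theorem 2(i) will follow from Theorem 1(b).

We prove a more general bound, which is also needed in Section V.

**Theorem 4.** *Fix $k,p\ge1$. If a program conforms to a pattern with $n\ge2$ vertices and bridge-depth at most $k$, then every linear image of $P$ in $\mathbb R^p$ has at most $\exp O(\log^{k+1}n)$ vertices.*

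The case $p=2$ gives the bound on $\sigma$ in Theorem 1(b).

### Monotone systems

Rows and columns can be treated alike by using equations of the kind studied by Minty [13]. A *system* on $H$ is

$$\psi_v(\xi_v)=\sum_wS_{vw}\xi_w+q_v(\theta),\qquad v\in V(H). \tag{3.1}$$

Here $S$ is skew-symmetric and vanishes off the edges of $H$, and each $q_v$ is an affine function of $\theta\in\mathbb R^p$. Each $\psi_v$ is an increasing piecewise linear bijection of $\mathbb R$ with at most three pieces. The map $\xi\mapsto\psi(\xi)-S\xi$ is Lipschitz and strongly monotone, so (3.1) has a unique solution.

Assign each breakpoint of $\psi_v$ to the piece on its right. The *state* of a solution records which piece contains $\xi_v$, for every $v$. Let $N_{k,p}$ be the largest number of states that occur, as $\theta$ varies, in a system with at most $n$ vertices and bridge-depth at most $k$. Put $N_{0,p}=1$.

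Three observations will be used repeatedly.

1. If $D$ is positive diagonal, then $D-S$ is nonsingular. So each state occurs on a region described by at most $2n$ strict or weak linear inequalities in $\theta$, and $\xi$ is affine on that region.
2. The equations of a vertex subset form a system of the same kind, with the values at its outside neighbors as additional parameters.
3. Any $m$ affine functions on $\mathbb R^p$ have at most $(2m+1)^p$ sign patterns.

**Lemma 2.** *The number of vertices in Theorem 4 is at most $N_{k,p}$.*

*Proof.* Let the image be $GP$. Write $y_v=x_v$ for a column and $y_v=(Ax)_v$ for a row, and let $I_v$ be the interval prescribed for $y_v$. For $\varepsilon>0$ let $x^\varepsilon(\theta)$ maximize, without constraints,

$$\theta^TGx-\sum_v\Big(\frac\varepsilon2\,y_v^2+\frac1{2\varepsilon}\operatorname{dist}(y_v,I_v)^2\Big). \tag{3.2}$$

The derivative $g_v$ of the $v$th bracket is an increasing bijection with at most three linear pieces. With $z_i=g_i((Ax)_i)$, the optimality conditions are

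$$g_j(x_j)=(G^T\theta)_j-(A^Tz)_j,\qquad g_i^{-1}(z_i)=(Ax)_i.$$

They form a system (3.1) on $H$.

Comparing (3.2) with its value at a maximizer of $\theta^TGx$ on $P$ shows that, as $\varepsilon\to0$, the violations tend to zero and every limit point of $x^\varepsilon(\theta)$ is such a maximizer. Thus $Gx^\varepsilon(\theta)\to w$ whenever $\theta$ is interior to the normal cone of a vertex $w$ of $GP$.

In the interior of each such cone choose $pN_{k,p}+1$ points in general position. For each $\varepsilon$, some $p+1$ of them share a state. Along a sequence $\varepsilon\to0$ we may take these to be the same points throughout. The affine map giving $Gx^\varepsilon$ in that state then converges to the constant $w$. For small $\varepsilon$, different vertices therefore receive different states. ∎

### Subtrees with two ports

Let $H$ be connected, and let $T$ be a tree of bridges with $\mathrm{bd}(H-T)\le k-1$. Each component of $H-T$ is adjacent to exactly one vertex of $T$. Let $K_v$ be the union of the components adjacent to $v$. As $(\theta,\xi_v)$ varies, $K_v$ has at most

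$$M=N_{k-1,p+1}$$

states.

For a subtree $W$ of $T$, let $\widehat W$ consist of $W$ and all $K_v$ with $v\in W$. The vertices of $T-W$ adjacent to $W$ are its *ports*. Let $L_W(\theta)$ be the list of states of $\widehat W$ that occur when $\theta$ is fixed and the port values vary freely.

**Lemma 3.** *If $W$ has at most two ports, then $|L_W(\theta)|\le(3nM)^2$.*

*Proof.* Adding dummy ports with zero coefficients, assume there are exactly two.

For fixed $\theta$, the states of $K_v$ divide the $\xi_v$-line into at most $M$ intervals, and the state of $v$ divides it into at most three. The state of $\widehat W$ is therefore determined by the answers to $m\le n(M+1)$ questions of the form "$\xi_v\ge t$?" or "$\xi_v>t$?", with $v\in W$.

We show that no three questions receive all eight combinations of answers. By the Sauer–Shelah lemma [17], there are then at most $1+m+\binom m2\le(3nM)^2$ answer vectors.

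The difference $\Delta$ of two solutions satisfies

$$D_v\Delta_v=\sum_wS_{vw}\Delta_w,\qquad v\in\widehat W, \tag{3.3}$$

where the $D_v>0$ are secant slopes of the $\psi_v$. Suppose a vector $y$ satisfies (3.3) on a set $B$. Suppose also that, of the edges leaving $B$, only one, $wu$ with $w\in B$, can have a nonzero value of $y$ at its outer end. Multiplying by $y_v$, summing, and using skew-symmetry gives

$$\sum_{v\in B}D_vy_v^2=S_{wu}\,y_w\,y_u. \tag{3.4}$$

Thus $y_w\ne0$ implies $S_{wu}y_wy_u>0$.

For $u,v\in W$, let $e(u,v)$ be the product of the signs of $S_{w'w}$ over the steps $w\to w'$ of the path from $u$ to $v$, counting a zero entry as positive. Applying (3.4) at each step gives the following rule.

> **Sign rule.** Let $y$ satisfy (3.3) on a branch leaving $u$ and containing $v\in W$, and vanish at every outside neighbor of the branch other than $u$. Then $y_v\ne0$ implies $\operatorname{sgn}y_v=e(u,v)\operatorname{sgn}y_u$.

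Let $Z$ be the path joining the ports, and call the vertex of $Z$ nearest to $v$ the *foot* of $v$. Suppose three questions, at $v_1,v_2,v_3$, receive all combinations of answers. Number them so that their feet $f_1,f_2,f_3$ lie in order along $Z$.

Subtracting solutions with complementary answers produces all eight strict sign patterns of $(\Delta_{v_1},\Delta_{v_2},\Delta_{v_3})$. By the sign rule, it also produces all eight strict sign patterns of $(\Delta_{f_1},\Delta_{f_2},\Delta_{f_3})$. In particular the feet are distinct.

Consider the component of $\widehat W-\{f_1,f_3\}$ containing $f_2$. On it write $\Delta=y+y'$, where $y$ and $y'$ solve (3.3) with outside values $(\Delta_{f_1},0)$ and $(0,\Delta_{f_3})$. If $\Delta_{f_1}$ has sign $e(f_1,f_2)$ and $\Delta_{f_3}$ has sign $e(f_3,f_2)$, the sign rule gives $y_{f_2}\ge0$ and $y'_{f_2}\ge0$. Then $\Delta_{f_2}$ cannot be negative. One of the eight patterns is missing, which is a contradiction. ∎

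### Counting the states

Decompose $T$ recursively. A subtree $W$ is split by removing a vertex $v$, and its *children* are the components of $W-v$.

* If $W$ has at most one port, take for $v$ a centroid, that is, a vertex whose removal leaves components of size at most $|W|/2$.
* If $W$ has two ports, take for $v$ the foot of a centroid.

Every child has at most two ports. In the second case, a child of size greater than $|W|/2$ has only the port $v$. Sizes therefore halve within two steps, and there are $O(\log n)$ levels.

Working upward from the deepest level, we partition the values of $\theta$ into classes on which the lists $L_W(\theta)$ of the levels already treated are constant. Fix one class, and a subtree $W$ of the next level, split at $v$.

A state of $\widehat W$ consists of a listed state for each child, a state of $K_v$, and a state of $v$. By Lemma 3, the regions of all these states are described by $(nM)^{O(1)}$ inequalities in $p+3$ variables, namely $\theta$, $\xi_v$ and the port values of $W$. Their sign pattern determines the state of $\widehat W$. Hence there is a set of $(nM)^{O(p)}$ states which contains $L_W(\theta)$ for every $\theta$ in the class.

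A given state belongs to $L_W(\theta)$ exactly when its $2n$ inequalities can be satisfied by some port values. Fourier–Motzkin elimination of these two variables leaves $O(n^4)$ inequalities in $\theta$. There are at most $n$ subtrees on the level. Dividing the class according to the signs of all these inequalities makes the new lists constant and creates $(nM)^{O(p^2)}$ subclasses.

At the top, $W=T$ has no ports and its list has one entry. A connected system therefore has at most $N'=(nM)^{O(p^2\log n)}$ states.

For a disconnected system, the state regions of all components use at most $2n^2N'$ inequalities, so there are at most $(4n^2N'+1)^p$ states. We conclude that

$$\log N_{k,p}\le Cp^3\,(\log n)\,\big(\log n+\log N_{k-1,p+1}\big), \tag{3.5}$$

with $C$ absolute. Induction on $k$ gives $\log N_{k,p}=O(\log^{k+1}n)$ for fixed $k,p$. Together with Lemma 2, this proves Theorem 4.

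If each tree removed is a single vertex, there is only one level, and the first factor $\log n$ in (3.5) disappears. Patterns of bounded treedepth thus have polynomial $\sigma$.

## IV. Sharpness:

Each additional unit of bridge-depth can supply the factor $\log n$ in (3.5).

**Lemma 4.** *Let $K$ be a pattern with $m$ vertices, carrying a program whose function (1.2) has $r\ge2$ breakpoints. For each $\ell\ge0$ there is a program with at most $9m2^\ell$ rows and columns whose function (1.2) has at least $(2r-2)^\ell$ breakpoints. Its pattern consists of a tree and copies of $K$, each copy being joined to a single row of the tree.*

*Proof.* Write $P_K,c_K,d_K$ for the data on $K$, and $\Psi$ for its function (1.2). We construct the dual of the required program, in the form

$$F(\lambda,z)=\sum_v\beta_vz_v+\sum_jw_j\Big|c_j-\lambda d_j-\sum_vA_{vj}z_v\Big|+\sum_{v\in V'}\omega_v\Psi(z_v). \tag{4.1}$$

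Here $w_j,\omega_v>0$, the graph of $A$ is a tree, and $V'$ is a set of its rows.

By linear programming duality, $\min_zF(\lambda,z)$, when finite, is the function (1.2) of the following program. Its variables are $x_j\in[-w_j,w_j]$ and, for each $v\in V'$, a vector $x^v\in P_K$. Its objective is $\sum_j(c_j-\lambda d_j)x_j+\sum_{v\in V'}\omega_vc_K^Tx^v$. Its further constraints are

$$\sum_jA_{vj}x_j+\omega_vd_K^Tx^v=\beta_v,$$

the last term on the left being absent for $v\notin V'$. This program has a pattern of the stated kind.

Call $F$ a *device* if it has a unique minimizer $z(\lambda)$ for every $\lambda$ and has a designated output row $o$. Its *output* $f(\lambda)=z_o(\lambda)$ is continuous and piecewise linear.

Since $F$ is a maximum of finitely many affine functions, Hoffman's bound [11] gives a constant $\kappa>0$, independent of $\lambda$, with

$$F(\lambda,z)-F(\lambda,z(\lambda))\ge\kappa\|z-z(\lambda)\|. \tag{4.2}$$

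Consequently, if we multiply a device by a sufficiently large $\Omega$ and add any fixed Lipschitz terms, its variables retain the values $z(\lambda)$ at every minimizer of the sum.

Say that $f$ makes $Q$ *sweeps* if it is alternately $\le0$ and $\ge1$ at some points $\lambda_0<\dots<\lambda_Q$. The device $|\lambda-z_o|$ makes one sweep. We show how to multiply the number of sweeps by $2r-2$.

Let $t_1<\dots<t_r$ be the breakpoints of $\Psi$. Let $s_0<\dots<s_r$ be its slopes, so that $s_i$ is the slope to the right of $t_i$. Put $\delta=\min(t_{i+1}-t_i)$, and choose

$$0<\eta<\min(s_i-s_{i-1}),\qquad\Lambda>\max|s_i|.$$

Take disjoint copies $F,F'$ of a device, with output rows $o,o'$, and write

$$y=2t_1+2(t_r-t_1)z_o,\qquad y'=2t_1+2(t_r-t_1)z_{o'}.$$

With three new row variables, form

$$\Omega(F+F')+\Psi(\zeta_1)+\eta\zeta_1+\Psi(\zeta_2)+\Lambda|y-\zeta_1-\zeta_2|+|y'-2\zeta_1-\delta\zeta_3|. \tag{4.3}$$

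This is again of the form (4.1). The two new columns join the two old trees and the three new rows into a single tree.

For large $\Omega$, both copies keep their minimizers, so $y=y'$. The last term is made zero by $\zeta_3$, and the choice of $\Lambda$ forces $\zeta_1+\zeta_2=y$. It remains to minimize

$$\Psi(\zeta_1)+\eta\zeta_1+\Psi(y-\zeta_1).$$

This function tends to $+\infty$ in both directions, and its slopes $s_i+\eta-s_j$ are nonzero. Its minimizer is therefore unique, and (4.3) is a device with output $\zeta_3=(\zeta_2-\zeta_1)/\delta$.

The optimality condition is that $\partial\Psi(\zeta_1)+\eta$ meet $\partial\Psi(\zeta_2)$. It holds at

$$(\zeta_1,\zeta_2)=(t_i,t_i)\qquad\text{and}\qquad(\zeta_1,\zeta_2)=(t_i,t_{i+1}).$$

So the new output is $0$ at $y=2t_i$, and at least $1$ at $y=t_i+t_{i+1}$. During each old sweep, $y$ passes through all these values in increasing or decreasing order. Each old sweep thus yields $2r-2$ new ones.

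After $\ell$ steps we have a device $F$ with $(2r-2)^\ell$ sweeps. Choose $t\in(0,1)$ different from the values of its output $f$ at its breakpoints. For large $\Omega$,

$$\min_z\big(\Omega F+|z_o-t|\big)=\Omega\min_zF+|f(\lambda)-t|.$$

The first term on the right is convex in $\lambda$. The second has a strictly positive jump in slope wherever $f=t$. The sum therefore has a breakpoint in every sweep.

The numbers of vertices satisfy $n_0=2$ and $n_{i+1}=2n_i+2m+5$. With the final column, the total is at most $(2m+7)2^\ell\le9m2^\ell$. ∎

The edges of the tree in Lemma 4 are bridges, so the new pattern has bridge-depth at most $\mathrm{bd}(K)+1$. If $K$ consists of isolated columns, the new pattern is itself a tree.

Let $r_k(n)$ be the largest number of breakpoints for at most $n$ vertices and bridge-depth at most $k$. Put $r_0(m)=m$, which is the number of breakpoints of $\sum_{j=1}^m|\lambda-j|$, the function of $m$ isolated columns. Apply the lemma with $m=\lfloor\sqrt n\rfloor$ and $\ell=\lfloor\log_2(\sqrt n/9)\rfloor$. For large $n$,

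$$\log r_k(n)\ge\ell\,\log r_{k-1}(\lfloor\sqrt n\rfloor).$$

Induction gives $\log r_k(n)=\Omega(\log^{k+1}n)$. With Theorem 4, this proves the first assertion of Theorem 3.

## V. Formulas:

We now return to $\tau$.

### Construction

Let $\mathrm{bd}(H)\le k$. By (B1) the treewidth is at most $k$. Hence $H$ has a rooted binary tree decomposition of depth $O(\log n)$ whose bags have at most $3k+3$ vertices [2]. Add a root with an empty bag.

For a node $t$, let $X_t$ be its bag, and let $U_t$ be the set of vertices occurring below $t$ but not in $X_t$. Consider the variables of the columns in $U_t\cup X_t$, subject to their bounds and to the rows in $U_t$. Let $\Pi_t$ be the image of this polytope in the coordinates

$$x_j\ \ (j\in X_t),\qquad\sum_{j\in U_t}A_{ij}x_j\ \ (i\in X_t),\qquad\sum_{j\in U_t}c_jx_j,\qquad\sum_{j\in U_t}d_jx_j, \tag{5.1}$$

where $i$ denotes rows and $j$ columns. There are at most $p=3k+5$ coordinates, and the constraints conform to a subgraph of $H$. By Theorem 4, $\Pi_t$ has at most $N=\exp O(\log^{k+1}n)$ vertices.

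We compute these vertices from the leaves upward. They are stored in arrays of length $N$, with flags marking the entries in use.

A point of $\Pi_t$ is obtained linearly from a point of each child's polytope and values for the columns in the bags of $t$ and its children. These must satisfy $O(k)$ linear conditions: agreement of shared columns, bounds on the columns, and the rows that leave the bags at $t$.

Write the children's points as convex combinations of their vertices, shift the variables, and add slacks. The result is a system of $O(k)$ equations in nonnegative variables. Every vertex of $\Pi_t$ is the image of a basic feasible solution of this system. The step at $t$ is as follows.

1. Try all $N^{O(k)}$ supports of size at most the number of equations. For each, test the columns for independence, solve by Cramer's rule, and test feasibility and the flags. Retain the images of the feasible solutions.
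2. Discard every point that equals an earlier retained point, or is a convex combination of at most $p+1$ retained points different from it. By Carathéodory's theorem, the survivors are exactly the vertices of $\Pi_t$.
3. Number the survivors by summing their flags, and use conditionals to place them in the new array.

For fixed $k$, each small linear system is handled by a formula of bounded size. The sums and disjunctions have $N^{O(1)}$ terms, and so have depth $O(\log N)$. The whole computation therefore has depth

$$O(\log n\,\log N)=O(\log^{k+2}n).$$

At the root, $\Pi_t=\{(c^Tx,d^Tx):x\in P\}$, and the optimal value is the largest value of the ratio at a listed vertex. Every operation has at most three arguments, so the computation unfolds into a formula of size $\exp O(\log^{k+2}n)$. This completes Theorems 1(b) and 2(i).

### Lower bound

**Lemma 5.** *A formula of size $s\ge2$ in one variable agrees with a rational function on each interval left by removing at most $2^{O(\log^2s)}$ points from the line.*

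*Proof.* We show by induction that the rational functions can be taken to have degree at most $s$. Let $B(s)$ be the largest number of points required for formulas of size at most $s$.

Follow a path from the root that always enters a largest subformula. The subformulas hanging off this path number at most $s$, and each has size at most $s/2$. Remove their exceptional points, and fix one of the remaining intervals.

To each node of the path we attach a set of rational functions. At the leaf it is the leaf's own function. At an arithmetic node, combine each previous function with the side function, omitting divisions by the zero function, and add the function $0$. At any other node, keep the previous functions and add the side functions.

Each set has $O(s)$ members, of degree at most the size of the subformula at that node. Cut the interval at the zeros and poles of all these functions, of the side functions, and of the differences compared at $\max$ and $\min$ nodes, ignoring functions that vanish identically. This requires $O(s^3)$ points.

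On each subinterval, proceeding up the path, every test has a constant outcome and every node agrees with one member of its set. Thus

$$B(s)\le O(s^3)\,\big(sB(s/2)+1\big),$$

and the bound follows. ∎

Now fix a program attaining $\sigma(H)$, and fix $d_0$ so that the denominator is positive. By (1.3), the optimal value as a function of $c_0$ is the inverse of an increasing piecewise linear function with $\sigma(H)$ pieces. Each of its breakpoints must be an exceptional point in Lemma 5. Hence, for $\sigma(H)\ge2$,

$$\log\tau(H)=\Omega\big(\sqrt{\log\sigma(H)}\big). \tag{5.2}$$

With Sections II and IV, this proves the remaining assertions of Theorems 1, 2 and 3.

## VI. Examples:

To see the construction of Section II in a small case, consider

$$\max\frac{c_0-2x_1}{4-x_2},\qquad|x_1|\le1,\quad|x_2|\le2+x_1. \tag{6.1}$$

This is (2.1) with $h=2$. The optimal value is

$$\max\Big\{\frac{c_0-2}7,\ \frac{c_0+2}5,\ \frac{c_0+2}3,\ c_0-2\Big\}.$$

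The four terms come from the points $(1,-3)$, $(-1,-1)$, $(-1,1)$ and $(1,3)$. Each is optimal in turn as $c_0$ increases through $-12$, $-2$ and $4$. Every further cycle doubles the length of the list.

The pattern of a tridiagonal matrix of order $m$ contains a necklace of length $\lfloor m/2\rfloor$, whose cycles are the consecutive $2\times2$ diagonal blocks. No formula of polynomial or quasi-polynomial size can therefore solve all tridiagonal programs.

By contrast, the balance equations $s_t=\alpha_ts_{t-1}+x_t-y_t$ of a one-commodity inventory model form a tree. Adjoining a fixed number of arbitrary rows and columns keeps the bridge-depth bounded. So does adding, for each purchase $x_t$, an equation that makes it a linear output of a separate tree-structured model. This last step may be nested any fixed number of times, and Theorem 1(b) applies to all the resulting programs.

## Conclusion:

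For closed classes of sparsity patterns, long necklaces are the only obstruction to explicit solutions of quasi-polynomial size. Since a computation of depth $D$ unfolds into a formula of size $3^{O(D)}$, the same line separates polylogarithmic depth from depth $\Omega(\sqrt n)$ in this arithmetic model, with no limit on the number of processors. The results apply equally to parametric linear programming, through (1.2).

Some questions remain. We have not determined which closed classes have polynomial $\sigma$, although bounded treedepth is sufficient and bounded bridge-depth is not. The exponent of $\log n$ is exact for candidates at each bridge-depth, but for formulas it is only located between $(k+1)/2$ and $k+2$. Finally, the lower bounds choose the coefficients freely, and so do not cover families with special coefficients or signs.

## ADDENDUM

The worst-case bounds are collected below, with $k$ fixed.

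| Patterns with at most $n$ vertices | Candidates $\sigma$ | Formula size $\tau$ |
|---|---|---|
| Forests | $n^{\Theta(\log n)}$ | $\exp O(\log^3n)$ |
| Bridge-depth at most $k$ | $\exp\Theta(\log^{k+1}n)$ | between $\exp\Omega(\log^{(k+1)/2}n)$ and $\exp O(\log^{k+2}n)$ |
| Closed class, necklaces bounded | $\exp(\log^{O(1)}n)$ | $\exp(\log^{O(1)}n)$ |
| Closed class, necklaces unbounded | at least $2^{\lfloor n/5\rfloor}$ | $2^{\Omega(\sqrt n)}$ |
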